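\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\St}{\mathcal S}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ut}{\underline t}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Law}{Law}

\title[Langevin dynamics uniformly in the order]{High-Order Langevin Dynamics Converges Uniformly in the Order above a Sharp Friction Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
High-order Langevin Monte Carlo algorithms discretize the $P$-th order Langevin dynamics, whose known convergence bounds deteriorate as $P$ grows. We determine for which frictions $\gamma$ this deterioration is real. Let the potential have bounded derivatives of orders two to four, with $\nabla^2U\le LI_d$; convexity is not assumed. If $\gamma>\sqrt{L/2}$, the position satisfies an exponential moment inequality with constants independent of $P$. Hence time averages concentrate exponentially, and the total time spent at Stein discrepancy above $\epsilon$ is $O(d\,\KL_0/\epsilon^2)$, where $\KL_0$ is the initial relative entropy. A Wasserstein version holds under a log-Sobolev inequality. These bounds include $P=\infty$, where the dynamics is deterministic. The threshold and the exponent of $\epsilon$ are sharp: for a Gaussian target the integrated relaxation time is linear in $P$ at $\gamma=\sqrt{L/2}$ and exponential in $P$ below it. We also give a discretization whose gradient complexity is independent of $P$.
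\end{abstract}

\maketitle

\section{Introduction}

Langevin samplers draw from a density $\pi\propto e^{-U}$ on $\R^d$ by simulating a process that preserves it. The basic example is the overdamped diffusion $d\theta=-\nabla U(\theta)dt+\sqrt2\,dB$ \cite{Dal}. Adding a velocity gives the underdamped diffusion \cite{CCBJ}, and adding one more variable gives the third-order diffusion of Mou et al.\ \cite{Mou}. Continuing in this way leads to the \emph{$P$-th order Langevin dynamics}
\begin{equation}\label{dyn}
\begin{aligned}
d\theta&=v_1\,dt,\\
dv_1&=(-\nabla U(\theta)+\gamma v_2)\,dt,\\
dv_n&=\gamma(v_{n+1}-v_{n-1})\,dt,\qquad 2\le n\le P-2,\\
dv_{P-1}&=-\gamma(v_{P-2}+v_{P-1})\,dt+\sqrt{2\gamma}\,dB.
\end{aligned}
\end{equation}
The position becomes smoother as $P$ increases. Dang, G\"urb\"uzbalaban, Islam, Yao and Zhu \cite{DGIYZ} use this to derive complexity bounds whose exponents in the dimension and the accuracy decrease like $1/P$. Mahajan et al.\ \cite{MZLL} use it for parallel sampling.

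The value of a high order depends on whether the dynamics itself slows down as variables are added. The analysis in \cite{DGIYZ} rests on Monmarch\'e's contraction theorem for strongly convex potentials \cite{Mon}. With the constants of \cite[Theorem 2.1]{DGIYZ}, it requires $\gamma\ge\sqrt{2L}(P-1)^{3/2}$ and gives a rate $O(P^{-3/2})$. Some loss is unavoidable in that approach. The Jacobian of the drift has trace $-\gamma d$ in dimension $Pd$, so no norm contracts at a rate above $\gamma/P$. Hypocoercive estimates \cite{OP} and the recent bounds of \cite{WWW} concern a fixed number of auxiliary variables.

A bound that is uniform in $P$ must survive the limit $P=\infty$, in which noise and damping disappear. Put $\theta=q_0$, $v_{2n+1}=dq_n/dt$ and $v_{2n+2}=\gamma(q_{n+1}-q_n)$. The limit is then a half-infinite harmonic chain whose end particle moves in the potential $U$, a version of Rubin's model \cite{Rub}. Jak\v si\'c and Pillet \cite{JP} proved mixing, without a rate, for nonlinear systems coupled to a reservoir at all frequencies. The chain, however, only carries frequencies up to $2\gamma$. For quadratic potentials such models are solvable, and localized modes can prevent equilibration \cite{DW,BM}. Our aim is a quantitative bound for nonlinear forces that holds for all orders at once. Table~\ref{tab} gives a comparison.

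\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Reference&Potential&Friction&Time scale in $P$\\
\hline
\cite{Mon,DGIYZ}&strongly convex&$\gamma\gtrsim\sqrt L\,P^{3/2}$&bound $\gtrsim P^{3/2}$\\
\cite{MZLL}&strongly convex&fixed $P$&not tracked\\
Section~\ref{sec:main}&smooth, nonconvex&$\gamma>\sqrt{L/2}$&$O(1)$\\
Section~\ref{sec:gauss}&$L|\theta|^2/2$&$\gamma=\sqrt{L/2}$&$\Theta(P)$\\
Section~\ref{sec:gauss}&$L|\theta|^2/2$&$\gamma<\sqrt{L/2}$&$\Theta((L/\gamma^2-1)^P)$\\
\hline
\end{tabular}
\medskip
\caption{Dependence on the order. The last three rows refer to the time integral of the squared distance from $\Law(\theta_t)$ to $\pi$.}\label{tab}
\end{table}

The contributions of this paper are the following.
\begin{itemize}
\item For $\gamma>\sqrt{L/2}$ we prove an exponential moment inequality for time integrals of the position, uniformly in $3\le P\le\infty$. It gives convergence from any initial law of finite entropy, concentration of time averages, and variance and Wasserstein bounds.
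\item We show that a $P$-th order Langevin Monte Carlo (LMC) algorithm with one gradient per step has polynomial gradient complexity, independent of $P$ and without convexity.
\item We compute the Gaussian relaxation time exactly for every $P$. We show that neither the threshold $\sqrt{L/2}$ nor the exponent in $\epsilon^{-2}$ can be improved.
\end{itemize}

The proof trades a perturbation of the drift for a change of the noise, as in Hairer and Mattingly \cite{HM}. Here the change of noise anticipates the future. It is built from a half-retarded, half-advanced Green function, a device that goes back to Wheeler and Feynman \cite{WF}, and its density is given by Cruzeiro's formula \cite{Cru}. The key point is Lemma~\ref{lem:flow}: the linearized dynamics, which may grow exponentially, cancels exactly from that density. We combine this with a work identity of Jarzynski type \cite{VJ}. The outcome plays the role of the Lyons--Zheng decomposition \cite{LZ} for reversible diffusions.

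Section~\ref{sec:main} states and proves the upper bounds. Section~\ref{sec:gauss} treats Gaussian targets, and Section~\ref{sec:concl} concludes. The appendices contain the supporting estimates.

\section{Main Results}\label{sec:main}

Write $x=(\theta,v_1,v_2,\dots)$ and $\mu=\pi\otimes\mathcal N(0,I_d)^{\otimes(P-1)}$. For $P=\infty$, the third line of \eqref{dyn} is imposed for all $n\ge2$, on the space where $\sum_n2^{-n}|v_n|^2<\infty$. The measure $\mu$ is invariant in every case; see Appendix~\ref{app:aux} for $P=\infty$. Norms of matrices and tensors are operator norms.

\medskip\noindent\textbf{Condition H1.} The function $U$ is $C^4$, $e^{-U}$ is integrable, $\nabla^2U\le LI_d$, and $\|\nabla^jU\|\le M$ for $j=2,3,4$.

\medskip\noindent\textbf{Condition H2.} The friction satisfies $2\gamma^2>L$.

\medskip
Both conditions are assumed throughout this section. \emph{The positive constants $c,C,\delta_0$ depend only on $\gamma,L,M$, and never on $P$, $d$ or the time horizon.} The values of $c$ and $C$ may change from line to line.

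For a $C^2$ vector field $V$ on $\R^d$ and a probability measure $\nu$, set
\begin{gather*}
\T V=V\cdot\nabla U-\dv V,\qquad
\|V\|_*=\sup_{\R^d}\max\{|V|,\|\nabla V\|,\|\nabla^2V\|\},\\
\St(\nu)=\sup_{\|V\|_*\le1}\int\T V\,d\nu .
\end{gather*}
Then $\St$ is the Stein discrepancy of Gorham and Mackey \cite{GM}. It vanishes only at $\pi$, and it controls the $1$-Wasserstein distance when $U$ is strongly convex outside a compact set \cite{GDVM}. A \emph{step family} is a family indexed by $t\in[0,T]$ that is constant on each of finitely many intervals.

\subsection{$P$-th order Langevin dynamics for $3\le P\le\infty$}

\subsubsection{Convergence guarantees}

\begin{theorem}\label{thm:main}
Let $3\le P\le\infty$ and $x(0)\sim\mu$. For every $T>0$ and every step family of vector fields with $\|V_t\|_*\le c$,
\[
\log\E\exp\Big(\int_0^T\T V_t(\theta_t)\,dt\Big)\le C\,d\int_0^T\|V_t\|_*^2\,dt .
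\]
\end{theorem}

\begin{remark}
For the overdamped diffusion, the left side is at most $\int_0^T\sup|V_t|^2dt$ by Wu's Feynman--Kac bound \cite{Wu}. That argument uses the noise acting on $\theta$. In \eqref{dyn} the noise is $P-1$ variables away from $\theta$, or absent.
\end{remark}

\begin{corollary}\label{cor}
Let $3\le P\le\infty$ and $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] If $x(0)\sim\rho_0$ and $\St_t=\St(\Law(\theta_t))$, then
\[
\int_0^\infty\min\{\St_t,\St_t^2\}\,dt\le C\,d\,\KL(\rho_0|\mu).
\]
In particular, $\{t:\St_t>\epsilon\}$ has measure at most $Cd\,\KL(\rho_0|\mu)/\epsilon^2$.
\item[(b)] If $x(0)\sim\mu$ and $\|V\|_*\le1$, then
\[
\mathbb P\Big(\Big|\frac1T\int_0^T\T V(\theta_t)\,dt\Big|>\epsilon\Big)\le2e^{-cT\epsilon^2/d}.
\]
\end{enumerate}
\end{corollary}

\begin{theorem}\label{thm:lsi}
Suppose also that $\pi$ satisfies the log-Sobolev inequality $\mathrm{Ent}_\pi(\phi^2)\le2\Lambda\int|\nabla\phi|^2d\pi$ with $\Lambda\ge1$. Let $3\le P\le\infty$. If $x(0)\sim\mu$, every step family $f_t\in H^1(\pi)$ satisfies
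\[
\mathrm{Var}\Big(\int_0^Tf_t(\theta_t)\,dt\Big)\le C(d+\Lambda)\Lambda^2\int_0^T\|\nabla f_t\|_{L^2(\pi)}^2\,dt .
\]
If $x(0)\sim\rho_0$, then
\[
\int_0^\infty\mathrm{Wass}_2^2(\Law(\theta_t),\pi)\,dt\le C(d+\Lambda)\Lambda^2\,\chi^2(\rho_0|\mu).
\]
\end{theorem}

\subsubsection{Derivation of the change of variables}

Rescaling time and position by $\gamma$, we assume from now on that $\gamma=1$ and $L<2$. Fix $P<\infty$ and $T<\infty$. Write $\|\cdot\|_2$ for the norm of $L^2[0,T]$, and extend functions by zero in convolutions. Let
\[
\varpi(t)=(1+|t|)^{-3/2},\quad\text{so that}\quad\varpi(s)\varpi(t)\le\varpi(t-s),\quad\varpi*\varpi\le C\varpi .
\]

Let $A$ be the $(P-1)\times(P-1)$ drift matrix of $v$ when the force is absent, and let $\mathcal H=\R^{P-1}\oplus L^2[0,T]$. Define $a_t\in\mathcal H$ by
\begin{equation}\label{control}
\langle a_t,(y(0),h)\rangle=\int_0^ty_1(s)\,ds,\qquad \frac{dy}{dt}=Ay+\sqrt2\,h\,e_{P-1}.
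\end{equation}
When $v(0)$ is standard Gaussian, $\omega=(v(0),B)$ consists of $d$ independent isonormal processes on $\mathcal H$. Add a drift $F^0$ to the equation of $\theta$, and replace $-\nabla U$ by a force $F^1$. With $F=(F^0,F^1)$, the position solves
\begin{equation}\label{volterra}
\theta=\theta_0+a\omega+RF,\qquad(a\omega)_t=\omega(a_t).
\end{equation}
Here $R=(R^0,R^1)$ is the integral operator with kernels
\[
R^0(t,s)=\mathbf 1_{t>s},\qquad R^1(t,s)=\mathbf 1_{t>s}\int_0^{t-s}(e^{rA})_{11}\,dr .
\]
Scalar kernels act coordinatewise on $\R^d$. The next lemma, proved in Appendix~\ref{app:kernel}, says that $R$ can be made to decay by shifting $\omega$, at a cost independent of $P$.

\begin{lemma}\label{lem:kernel}
For $i=0,1$ there are kernels $g^i$ on $[0,T]^2$ and vectors $b^i_s\in\mathcal H$ such that
\begin{enumerate}
\item[(i)] $g^i(t,s)=R^i(t,s)+\langle a_t,b_s^i\rangle$ for all $t,s$;
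\item[(ii)] $|g^i(t,s)|\le C\varpi(t-s)$, and $g^1$ is Lipschitz in $t$ with $|\partial_tg^1(t,s)|\le C\varpi(t-s)$;
\item[(iii)] the operator $S=-g^1$ is symmetric and $0\le S\le\frac12$;
\item[(iv)] $\|b^i_s\|\le C$ and $\|\int f(s)b^i_s\,ds\|\le C\|f\|_2$.
\end{enumerate}
\end{lemma}

Write $g=(g^0,g^1)$ and $bF=\int(b_s^0F^0_s+b^1_sF^1_s)\,ds$, so that $g=R+ab$. Put $\zeta_t=(\omega(b^0_t),\omega(b^1_t))$. This is a centered Gaussian vector in $\R^{2d}$ with covariance at most $CI$.

We use two forcings that depend on a parameter $\sigma$. Let $\delta_0$ be small, let $0<\eta\le\delta_0$, and put $\ut=\eta\lfloor t/\eta\rfloor$. Let $V_t\in C_c^\infty$ be a step family with $\delta:=\sup_t\|V_t\|_*\le\delta_0$. The forcings are
\begin{align}
F_t&=\big(\sigma V_t(\theta_t),\,-\nabla U(\theta_t)\big),&&\sigma\in[-1,1],\label{Fa}\\
F_t&=\big(0,\,-\sigma\nabla U(\theta_t)-(1-\sigma)\nabla U(\theta_{\ut})\big),&&\sigma\in[0,1].\label{Fb}
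\end{align}
The second is needed only for the algorithm. Let $J$ be the derivative of $F$ with respect to the path $\theta$. Then $(Jw)_t$ depends only on $w_t$ and $w_{\ut}$.

\medskip\noindent\textbf{Truncation of the noise.}
Let $\mathcal H_N$ be increasing $N$-dimensional subspaces of $\mathcal H$ with dense union. Replace $a_t$ and $b^i_s$ by their projections on $\mathcal H_N$, and redefine $g$ by (i). This changes $g$ by at most $C\sup_t\mathrm{dist}(a_t,\mathcal H_N)$, which tends to zero because $t\mapsto a_t$ is continuous. Take $N$ so large that the change is below $\eta\varpi(T)$. Then (i) and (iv) still hold, (iii) holds up to an operator of norm $C\delta_0$, and
\begin{equation}\label{gN}
|g(t,s)|\le C\varpi(t-s),\qquad|g^1(t,s)-g^1(\ut,s)|\le C\eta\,\varpi(t-s).
\end{equation}
Now $\omega$ is a standard Gaussian vector in $\R^{Nd}$. For fixed $\theta_0$, the solution $\theta(\sigma,\omega)$ of \eqref{volterra} is a $C^3$ function of $(\sigma,\omega)$. As $N\to\infty$, Gr\"onwall's lemma shows that its difference from the untruncated solution tends to zero in mean square, uniformly in $t$. Also $\zeta$ converges in $L^2(dt\otimes\mathbb P)$. The next two lemmas concern the truncated system.

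\begin{lemma}\label{lem:res}
Along every path, $(I-Jg)^{-1}=I+\Gamma$ for a kernel with $\|\Gamma(t,s)\|\le C\varpi(t-s)$. Consequently $G=g+g\Gamma$ satisfies $\|G(t,s)\|\le C\varpi(t-s)$ and $JG=\Gamma$.
\end{lemma}

This is where Condition H2 enters. The proof is in Appendix~\ref{app:res}. Define
\[
z=(I+\Gamma)\partial_\sigma F,\qquad u(\sigma,\omega)=bz,
\]
evaluated on the path $\theta(\sigma,\omega)$. The field $u$ is $C^2$ and grows at most linearly. Hence $d\omega^\sigma/d\sigma=u(\sigma,\omega^\sigma)$, $\omega^0=\omega$, defines diffeomorphisms of $\R^{Nd}$. Put $\theta^\sigma=\theta(\sigma,\omega^\sigma)$. \emph{A dot denotes the total derivative in $\sigma$ along this flow.}

\begin{lemma}\label{lem:flow}
We have $\dot F=z$, $\dot\theta=g\dot F=G\,\partial_\sigma F$ and $\dot\omega=b\dot F$. Moreover, for every measurable $\Phi\ge0$,
\begin{equation}\label{cov}
\E\,\Phi(\omega)=\E\Big[\Phi(\omega^\sigma)\exp\int_0^\sigma Z(\sigma')\,d\sigma'\Big],
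\end{equation}
where
\[
Z=\int_0^T\tr\big[(\dot JG)(t,t)\big]dt-\omega^\sigma\cdot\dot\omega .
\]
\end{lemma}

\begin{proof}
By \eqref{volterra}, $\dot\theta$ is the unique solution of the linear Volterra equation $w=au+R(Jw+\partial_\sigma F)$. The function $w=gz$ solves it, because $Jgz+\partial_\sigma F=z$ and $gz=Rz+au$. This proves the first assertions.

By Liouville's formula, \eqref{cov} holds with $Z=\dv u-\omega^\sigma\cdot u$. It remains to compute $\dv u$. Let $Y=\nabla_\omega\theta$, so that $Y=a+RJY$. Differentiate $z=Jgz+\partial_\sigma F$ in $\omega$. Since $gz=\dot\theta$ and the second derivative of $F$ is symmetric,
\[
\nabla_\omega z=Jg\,\nabla_\omega z+\dot JY,\qquad\text{so}\qquad\nabla_\omega u=b(I+\Gamma)\dot JY .
\]
Let $\tilde b_s=b_s+\int b_r\Gamma(r,s)\,dr$ be the $Nd\times2d$ matrix kernel of $b(I+\Gamma)$. By cyclicity of the trace,
\[
\dv u=\int_0^T\tr\big[(\dot J\,Y\tilde b_s)_s\big]\,ds .
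\]
Fix $s$. From $G=(R+ab)(I+\Gamma)$ and $\Gamma=JG$ we get
\[
G(\cdot,s)=R(\cdot,s)+a\tilde b_s+RJ\,G(\cdot,s),\qquad
Y\tilde b_s=a\tilde b_s+RJ\,Y\tilde b_s .
\]
Since $R(t,s)=0$ for $t\le s$, these two Volterra equations coincide on $[0,s]$. Hence $Y_t\tilde b_s=G(t,s)$ for all $t\le s$. Finally, $(\dot Jw)_s$ involves $w$ only at times up to $s$, which gives the formula.
\end{proof}

The derivative $Y$ can be exponentially large in $T$ when $U$ is not convex. Only the decaying kernel $G$ remains in $Z$.

\subsubsection{Proofs}

Set $\Psi(\theta)=\int_0^T\T V_t(\theta_t)\,dt$. Given a path $\theta$, let $\alpha_0(t)$ and $\alpha(t)$ be the suprema of $|V_t|$ and of $\max\{|V_t|,\|\nabla V_t\|,\|\nabla^2V_t\|\}$, respectively, over the ball of radius $\sqrt\delta$ about $\theta_t$.

\begin{proposition}\label{prop}
Let $P<\infty$ and $x(0)\sim\mu$. Let $V_t\in C_c^\infty$ be a step family with $\delta\le\delta_0$. Then $\E\exp(\frac12\Psi(\theta)-\Err)\le1$, where
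\[
\Err=C\Big(d\|\alpha\|_2^2+\int_0^T|\zeta_t|^2\,(\varpi*\alpha_0^2)\,dt+\int_0^T|\nabla U(\theta_t)|\,\alpha\,(\varpi*\alpha_0)\,dt\Big).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: the work identity.} Let $x^V$ solve \eqref{dyn} with the drift $V_t(\theta)$ added to the first equation, and let $\mathcal L$ be the generator of \eqref{dyn}. The function
\[
\phi_t(x)=\E\Big[\exp\Big(-\int_t^T\T V_s(\theta^V_s)\,ds\Big)\,\Big|\,x^V(t)=x\Big]
\]
has two bounded derivatives in $x$. It solves $\partial_t\phi+\mathcal L\phi+V_t\cdot\nabla_\theta\phi-(\T V_t)\phi=0$. The term $\mathcal L\phi$ has $\mu$-mean zero. The last two terms cancel in $\mu$-mean, by integration by parts. So $\int\phi_t\,d\mu$ is constant, and for $x^V(0)\sim\mu$,
\begin{equation}\label{work}
\E e^{-\Psi(\theta^V)}=1 .
\end{equation}

\textbf{Step 2: estimates along the flow.} Consider the truncated system with the forcing \eqref{Fa}, and compute $\alpha,\alpha_0,\zeta,\Err$ at $\sigma=0$. Since $\dot\theta=G(V,0)$, we have $|\theta^\sigma_t-\theta^0_t|\le C\delta\le\sqrt\delta$. Thus $\alpha$ and $\alpha_0$ control $V$ along the whole flow. Put $\ell=\varpi*\alpha_0$ and $n=(\alpha+\ell)\ell$. Then
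\[
\|\ell\|_2+\|n\|_2\le C\|\alpha\|_2,\qquad\textstyle\int n\le C\|\alpha\|_2^2 .
\]
Here $J$ is a multiplication operator, and
\[
\dot J=Q+\sigma(\nabla^2V[\dot\theta],0),\qquad Q=(\nabla V,-\nabla^3U[\dot\theta]).
\]
Lemmas~\ref{lem:res} and~\ref{lem:flow} give
\[
|\dot\theta|\le C\ell,\qquad|\dot F|+\|\dot J\|+\|Q\|\le C(\alpha+\ell),\qquad|\dot\omega|\le C\|\alpha\|_2 .
\]
Differentiating again, we have $\ddot\theta=g\ddot F$ and
\[
\ddot F-J\ddot\theta=\big(2\nabla V\dot\theta+\sigma\nabla^2V[\dot\theta,\dot\theta],\,-\nabla^3U[\dot\theta,\dot\theta]\big).
\]
The right side is at most $Cn$ in norm. By Lemma~\ref{lem:res},
\[
|\ddot F|+|\ddot\theta|+\|\dot Q\|\le C(n+\varpi*n).
\]

We now bound $Z(\sigma)-Z(0)$. The term $\sigma(\nabla^2V[\dot\theta],0)$ contributes at most $Cd\int\alpha\ell\le Cd\|\alpha\|_2^2$. Since $\dot G=G\dot JG$, the derivative of $\int\tr[Q_tG(t,t)]\,dt$ is bounded by
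\[
Cd\int n+Cd\iint(\alpha+\ell)(t)\,\varpi(t-s)^2\,(\alpha+\ell)(s)\,ds\,dt\le Cd\|\alpha\|_2^2 .
\]
The derivative of $\omega^\sigma\cdot\dot\omega$ equals
\[
|\dot\omega|^2+(\omega^\sigma-\omega)\cdot b\ddot F+\int\zeta_t\cdot\ddot F_t\,dt .
\]
The first two terms are at most $C\|\alpha\|_2^2$ by Lemma~\ref{lem:kernel}(iv). The third is at most
\[
C\int(|\zeta|+\varpi*|\zeta|)(\alpha+\ell)\ell\le C\|\alpha\|_2^2+C\int|\zeta|^2\,(\varpi*\alpha_0^2),
\]
where we used $(\varpi*f)^2\le C\varpi*f^2$ and $\varpi*\varpi\le C\varpi$.

Finally, $|\nabla\T V_t|\le C\alpha(t)(d+|\nabla U(\theta^0_t)|)$ along the flow. Hence $|\dot\Psi|\le C\int\alpha\ell\,(d+|\nabla U(\theta^0)|)$. Altogether, with a large enough constant in $\Err$,
\begin{equation}\label{taylor}
|Z(\sigma)-Z(0)|+|\Psi(\theta^\sigma)-\Psi(\theta^0)|\le\tfrac12\Err,\qquad|\sigma|\le1 .
\end{equation}

\textbf{Step 3: conclusion.} Let $\theta_0\sim\pi$, and define
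\[
W_+=\int_0^1Z\,d\sigma-\Psi(\theta^1),\qquad W_-=-\int_{-1}^0Z\,d\sigma .
\]
By \eqref{cov}, $\E e^{W_-}=1$ and $\E e^{W_+}=\E e^{-\Psi(\theta(1,\omega))}$. The latter tends to $1$ as $N\to\infty$, by \eqref{work} and the boundedness of $\Psi$. In the sum $W_++W_-$ the term $Z(0)$ cancels, so \eqref{taylor} gives $W_++W_-\ge-\Psi(\theta^0)-2\Err$. By the Cauchy--Schwarz inequality and Fatou's lemma, the untruncated process satisfies $\E\exp(-\frac12\Psi-\Err)\le1$. Replacing $V$ by $-V$ completes the proof.
\end{proof}

We shall also use the bound
\begin{equation}\label{subg}
\int e^{|\nabla U|^2/8}\,d\pi\le2^{d/2}.
\end{equation}
Indeed, $U(\theta-p)\le U(\theta)-p\cdot\nabla U(\theta)+|p|^2$ gives $\int e^{p\cdot\nabla U}d\pi\le e^{|p|^2}$. Averaging over $p\sim\mathcal N(0,I_d/4)$ gives \eqref{subg}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P<\infty$ and put $\bar\alpha(t)=\|V_t\|_*$, so that $\alpha_0\le\alpha\le\bar\alpha$. By Lemma~\ref{lem:kernel}(iv), the Gaussian quadratic form $C\int|\zeta|^2(\varpi*\bar\alpha^2)$ has norm at most $C\delta^2\le\frac14$ and trace at most $Cd\|\bar\alpha\|_2^2$. Its exponential moment is therefore at most $\exp(Cd\|\bar\alpha\|_2^2)$. Proposition~\ref{prop} and the Cauchy--Schwarz inequality give
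\begin{equation}\label{almost}
\E\exp\Big(\tfrac14\Psi-C_1\int_0^T|\nabla U(\theta_t)|\,\bar\alpha\,(\varpi*\bar\alpha)\,dt\Big)\le e^{Cd\|\bar\alpha\|_2^2},
\end{equation}
where $C_1$ depends only on $L$ and $M$. By mollification, cutoff and Fatou's lemma, this holds for all step families of $C^2$ fields with $\|V_t\|_*\le\delta_0/2$.

We remove the gradient term by applying \eqref{almost} to a particular field. Let $\hat V=\nabla U/\sqrt{1+|\nabla U|^2}$. Then $\|\hat V\|_*\le C$ and $\T\hat V\ge|\nabla U|-Cd$. Take $V_t=k(t)\hat V$ for a step function $0\le k\le c$. For small $c$, the subtracted term in \eqref{almost} is at most $\frac18\int k|\nabla U|$. Hence
\begin{equation}\label{grad}
\E\exp\Big(\tfrac18\int_0^Tk(t)|\nabla U(\theta_t)|\,dt\Big)\le\exp\Big(Cd\int_0^Tk\,dt\Big).
\end{equation}
By Fatou's lemma, this extends to measurable $0\le k\le c$.

For a general small $V$, use \eqref{grad} with $k=8C_1\bar\alpha\,(\varpi*\bar\alpha)$. Together with \eqref{almost} and the Cauchy--Schwarz inequality, this gives $\E e^{\Psi/8}\le\exp(Cd\|\bar\alpha\|_2^2)$. Replacing $V$ by $8V$ proves the theorem for $P<\infty$. The paths converge as $P\to\infty$ (Appendix~\ref{app:aux}), so Fatou's lemma gives the case $P=\infty$.
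\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We use the entropy inequality $\int f\,d\nu\le\KL(\nu|\nu')+\log\int e^fd\nu'$. Assume $\KL(\rho_0|\mu)<\infty$. The path laws started from $\rho_0$ and from $\mu$ have relative entropy $\KL(\rho_0|\mu)$. By \eqref{subg}, $\E|\nabla U(\theta_t)|^2$ is bounded in $t$, so $t\mapsto\E\,\T V(\theta_t)$ is continuous for each $V$. Theorem~\ref{thm:main} gives
\[
\int_0^T\big(\E\,\T V_t(\theta_t)-Cd\|V_t\|_*^2\big)\,dt\le\KL(\rho_0|\mu).
\]
We may take the supremum over $\|V\|_*\le c$ inside the integral. Indeed, a supremum of continuous functions of $t$ is the supremum of a countable subfamily, and the integral of a finite maximum is approximated by step families. Choosing $\|V\|_*=\min\{c,\St_t/(2Cd)\}$ shows that the supremum is at least a constant times $\min\{\St_t,\St_t^2\}/d$. This proves (a). For (b), apply Theorem~\ref{thm:main} to $\pm\epsilon V/(2Cd)$, with $C$ large, and use Markov's inequality.
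\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
In this proof, $\|\cdot\|$ is the norm of $L^2(\pi)$, with Hilbert--Schmidt norms on tensors. Let $P<\infty$ and $V_t\in C_c^\infty$. Apply Proposition~\ref{prop} to $\varepsilon V$ and expand to second order as $\varepsilon\to0$. Since $\Psi$ is bounded and centered, we get $\frac18\E\Psi^2\le\E\,\Err$, where $\alpha$ and $\alpha_0$ are now evaluated at the point $\theta_t$. Put $\Xi_t=|\zeta_t|^2+|\nabla U(\theta_t)|^2$. Then
\[
\E\Psi^2\le Cd\,\E\|\alpha\|_2^2+C\iint\varpi(t-s)\,\E\big[\Xi_t|V_s(\theta_s)|^2\big]\,ds\,dt .
\]
By \eqref{subg}, $\log\E e^{c\Xi_t}\le Cd$. The entropy and log-Sobolev inequalities then bound the last expectation by $C(d\|V_s\|^2+\Lambda\|\nabla V_s\|^2)$. Therefore
\begin{equation}\label{H2}
\E\Psi^2\le C(d+\Lambda)\int_0^T\big(\|V_t\|^2+\|\nabla V_t\|^2+\|\nabla^2V_t\|^2\big)\,dt .
\end{equation}
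This passes to $P=\infty$ by bounded convergence.

The operator $\mathcal D=-\Delta+\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$ and has spectral gap at least $1/\Lambda$. For a centered $f\in H^1(\pi)$, put $V=\nabla\mathcal D^{-1}f$. Then
\[
\T V=f,\qquad\|V\|\le\Lambda\|\nabla f\|,\qquad\mathcal DV=\nabla f-\nabla^2U\,V\in L^2(\pi).
\]
So $V$ is a limit of $C_c^\infty$ fields in the graph norm of $\mathcal D$. Integration by parts and Bochner's identity give $\|\nabla V\|^2\le\|V\|\|\mathcal DV\|$ and $\|\nabla^2V\|^2\le\|\mathcal DV\|^2+M\|\nabla V\|^2$. Hence the approximation also holds in $H^2(\pi)$, the images under $\T$ converge in $L^1(\pi)$, and \eqref{H2} extends to $V$ by Fatou's lemma. Its integrand is at most $C\Lambda^2\|\nabla f_t\|^2$. This proves the variance bound.

If $x(0)\sim\rho_0$, the Cauchy--Schwarz inequality bounds $\int_0^T(\E f_t(\theta_t)-\pi(f_t))\,dt$ by $\chi^2(\rho_0|\mu)^{1/2}$ times the stationary standard deviation of $\int_0^Tf_t(\theta_t)\,dt$. By duality,
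\[
\int_0^T\|\Law(\theta_t)-\pi\|^2_{\dot H^{-1}(\pi)}\,dt\le C(d+\Lambda)\Lambda^2\chi^2(\rho_0|\mu),
\]
where $\|\nu-\pi\|_{\dot H^{-1}(\pi)}=\sup\{\int f\,d(\nu-\pi):\|\nabla f\|\le1\}$. We conclude with the inequality $\mathrm{Wass}_2(\nu,\pi)\le2\|\nu-\pi\|_{\dot H^{-1}(\pi)}$ of \cite{Pey}.
\end{proof}

\subsection{A $P$-th order Langevin Monte Carlo algorithm}

\subsubsection{The algorithm}

Let $\hat x$ solve \eqref{dyn} with $\nabla U(\theta_t)$ replaced by $\nabla U(\hat\theta_{\ut})$. Each step of length $\eta$ takes one gradient and one Gaussian draw. The algorithm returns $\hat\theta_t$ at an independent time $t$ that is uniform on $[0,T]$.

\begin{theorem}\label{thm:alg}
Let $3\le P<\infty$, $\hat x(0)\sim\nu\otimes\mathcal N(0,I_d)^{\otimes(P-1)}$ and $D=d+\KL(\nu|\pi)$. Write $\hat\St_t=\St(\Law(\hat\theta_t))$. If $\eta\le c$ and $\eta T\le1$, then
\[
\int_0^T\min\{\hat\St_t,\hat\St_t^2\}\,dt\le C\,d\,D\,(1+\sqrt d\,\eta T).
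\]
For $\epsilon\le1$, the choice $T=CdD/\epsilon^2$ and $\eta=1/(\sqrt d\,T)$ gives an output with Stein discrepancy at most $\epsilon$. It uses $O(d^{5/2}D^2\epsilon^{-4})$ gradients, whatever the order $P$.
\end{theorem}

\begin{remark}
The point of this bound is that it is independent of $P$ and needs no convexity. Other samplers have much better exponents; see for example \cite{CCLZ}. Guarantees at a random time follow the approach of \cite{BCESZ}.
\end{remark}

\subsubsection{Proof}

Use the truncated system with the forcing \eqref{Fb}. It is the algorithm at $\sigma=0$ and the exact dynamics at $\sigma=1$. Let $V_t\in C_c^\infty$ be a step family with $\|V_t\|_*\le c$. By \eqref{cov} and the entropy inequality,
\begin{equation}\label{dv}
\E_\nu\Big[\Psi(\theta^1)+\int_0^1Z\,d\sigma\Big]\le\KL(\nu|\pi)+\log\E_\pi e^{\Psi(\theta(1,\omega))},
\end{equation}
where the subscript is the law of $\theta_0$. As $N\to\infty$, the last term converges to a limit that is at most $Cd\int\|V_t\|_*^2\,dt$, by Theorem~\ref{thm:main}.

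Let $\mathcal E(\sigma)^2=\int_0^T|\theta^\sigma_t-\theta^\sigma_{\ut}|^2dt$ and $\mathcal E=\mathcal E(0)$. Then $\|\partial_\sigma F\|_2\le M\mathcal E(\sigma)$. By Lemmas~\ref{lem:res} and~\ref{lem:flow}, the $L^2$ norms of $\dot F_t$, $\dot\theta_t$ and $\dot\theta_{\ut}$, as well as $|\dot\omega|$, are at most $C\mathcal E(\sigma)$. Gr\"onwall's lemma gives $\mathcal E(\sigma)\le C\mathcal E$.

The first block rows of $J$ and $\Gamma$ vanish. So the trace in $Z$ involves only the second block column $G^1$ of $G$, and $\|G^1(t,s)-G^1(\ut,s)\|\le C\eta$ by \eqref{gN}. It follows that
\[
|\tr(\dot JG)(t,t)|\le Cd\,\big(|\dot\theta_t|+|\dot\theta_{\ut}|+|\theta^\sigma_t-\theta^\sigma_{\ut}|+\eta\big).
\]
Also $|\omega^\sigma\cdot\dot\omega|\le C(\|\zeta\|_2+\mathcal E)\mathcal E$ and $|\nabla\T V_t|\le C(d+|\nabla U|)$. Hence
\[
|Z|+|\dot\Psi|\le Cd\eta T+C\big(d\sqrt T+\|\zeta\|_2+\|\nabla U(\theta^0)\|_2+\mathcal E\big)\mathcal E .
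\]
Insert this in \eqref{dv} and let $N\to\infty$. For the algorithm, $\mathcal E\le\eta\|\hat v_1\|_2$, and Appendix~\ref{app:aux} shows that
\begin{equation}\label{mom}
\E|\hat v_1(t)|^2+\E|\nabla U(\hat\theta_t)|^2\le CD,\qquad t\le T .
\end{equation}
We obtain
\[
\int_0^T\big(\E\,\T V_t(\hat\theta_t)-Cd\|V_t\|_*^2\big)\,dt\le\KL(\nu|\pi)+C\sqrt d\,D\,\eta T .
\]
This extends to $C^2$ fields by dominated convergence. Optimizing over $V$ as in Corollary~\ref{cor} proves the first claim. The second follows because $\St$ is convex in the law and $s\le\epsilon/2+2\min\{s,s^2\}/\epsilon$ for all $s\ge0$. \qed

\section{Gaussian Targets and Sharpness}\label{sec:gauss}

In this section $\gamma>0$ is arbitrary and $U=L|\theta|^2/2$. Start from $\mu$ translated by a vector $m$ in the position variable. Then $\theta_t\sim\mathcal N(c_P(t)m,I_d/L)$, where $c_P$ is the stationary autocorrelation of a coordinate of $\theta$. Thus
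\[
\mathrm{Wass}_2(\Law(\theta_t),\pi)=|m|\,|c_P(t)|,\qquad\St_t=L|m|\,|c_P(t)|.
\]
The initial relative entropy and $\chi^2$ divergence do not depend on $P$.

\begin{theorem}\label{thm:gauss}
\textup{(a)} For all $\gamma,L>0$ and $3\le P<\infty$,
\[
\int_0^\infty c_P(t)^2\,dt=\frac{\gamma}{2L}+\frac1{2\gamma}\sum_{n=0}^{P-2}\Big(\frac L{\gamma^2}-1\Big)^n .
\]
Hence, if $2\gamma^2\le L$, none of Theorem~\ref{thm:main}, Corollary~\ref{cor}(a) and Theorem~\ref{thm:lsi} holds with constants independent of $P$.

\textup{(b)} If $L=\gamma^2$ and $1\le p<2$, then $\sup_P\int_0^\infty|c_P(t)|^p\,dt=\infty$. Hence $\epsilon^{-2}$ in Corollary~\ref{cor}(a) cannot be replaced by $\epsilon^{-p}$ for any $p<2$.
\end{theorem}

\begin{proof}
By scaling we may take $\gamma=1$.

(a) We solve a Lyapunov equation explicitly, in the spirit of \cite{RLL}. Consider the scalar noiseless solution with $\theta(0)=1$ and $v(0)=0$, so that $\theta=c_P$. Put $y_0=L\theta$, $y_n=v_n$ for $1\le n<P$, and $y_P=-y_{P-1}$. The energy $L\theta^2+|v|^2$ has derivative $-2v_{P-1}^2$, and no eigenvector has $v_{P-1}=0$. So the drift matrix is stable, and $\Sigma_{jk}=\int_0^\infty y_jy_k\,dt$ is the unique symmetric solution of
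\begin{align*}
&\Sigma_{01}=-L/2,\qquad\Sigma_{jP}=-\Sigma_{j,P-1}&&(0\le j<P),\\
&L\Sigma_{1k}+\Sigma_{0,k+1}-\Sigma_{0,k-1}=0&&(1\le k<P),\\
&\Sigma_{j+1,k}+\Sigma_{j,k+1}=\Sigma_{j-1,k}+\Sigma_{j,k-1}&&(1\le j,k<P).
\end{align*}
Let $L\ne2$ and $q=1-L$. We claim that, for $j+k<2P$,
\[
\Sigma_{jk}=\begin{cases}-\frac L2\,q^{(|j-k|-1)/2},&j+k\text{ odd},\\[3pt]
\frac L{2-L}\Big(q^{|j-k|/2}+\frac L2(-1)^{P+j}q^{P-1-(j+k)/2}\Big),&j+k\text{ even}.\end{cases}
\]
The third line of the system holds for every function of $j-k$, and for $(-1)^j$ times every function of $j+k$. The second line reduces to $L+q-1=0$. In the first line, the value of $\Sigma_{01}$ is clear. If $P-j=2i$, then $\Sigma_{jP}$ and $-\Sigma_{j,P-1}$ both equal $\frac L2q^{i-1}$. If $P-j=2i+1$, they both equal $-\frac L2q^i$. This proves the claim, and therefore
\[
\int_0^\infty c_P^2\,dt=\frac{\Sigma_{00}}{L^2}=\frac{1-\frac L2(L-1)^{P-1}}{L(2-L)}=\frac1{2L}+\frac12\sum_{n=0}^{P-2}(L-1)^n .
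\]
The case $L=2$ follows by continuity.

(b) Let $L=1$, extend $c_P$ evenly, and write the frequency as $\lambda=2\cos\kappa$. With $v_0=\theta$, the recursion $v_{n+1}=dv_n/dt+v_{n-1}$ expresses $v_n$ through $\theta$ with symbol $i^n\sin((n+1)\kappa)/\sin\kappa$. The last equation of \eqref{dyn} then gives the spectral density
\[
\hat c_P(\lambda)=\frac{2\sin^2\kappa}{\sin^2((P+1)\kappa)+\sin^2(P\kappa)}
=2\sin\kappa\sum_{j\in\mathbb Z}\Big(\frac{1-\sin\kappa}{\cos\kappa}\Big)^{|j|}e^{ij(2P+1)\kappa}.
\]
Fix a nonzero $\chi\in C_c^\infty(\frac12,\frac32)$, and let $f_P$ be the inverse Fourier transform of $\chi(\lambda)(\hat c_P-2\sin\kappa)$. On the support of $\chi$ we have $\kappa''(\lambda)\ne0$, so van der Corput's lemma gives $\|f_P\|_{L^\infty}\le CP^{-1/2}$. By Plancherel's theorem and the Riemann--Lebesgue lemma, $\|f_P\|_{L^2}$ has a positive limit. Hence $\|f_P\|_{L^p}^p\ge cP^{1-p/2}$ for large $P$. Young's inequality gives $\|f_P\|_{L^p}\le C\|c_P\|_{L^p}+C$, which completes the proof.
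\end{proof}

\section{Conclusion}\label{sec:concl}

Over smooth potentials with $\nabla^2U\le LI_d$, the position of the $P$-th order Langevin dynamics relaxes in a time independent of $P$ exactly when $\gamma>\sqrt{L/2}$. Above this threshold, concentration and variance bounds also hold uniformly in the order, without convexity. Our convergence bounds are integrated in time, and we do not prove a rate at each individual time. We also do not know whether the factor $d$ in Theorem~\ref{thm:main} is necessary.

\begin{thebibliography}{99}
\bibitem{BCESZ} K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.
\bibitem{BM} F. Bonetto and A. M. Maiocchi. Approach to equilibrium for a particle interacting with a harmonic thermal bath. arXiv:2510.20003.
\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.
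\bibitem{CCBJ} X. Cheng, N. S. Chatterji, P. L. Bartlett and M. I. Jordan. Underdamped Langevin MCMC: a non-asymptotic analysis. COLT, 2018.
\bibitem{Cru} A. B. Cruzeiro. \'Equations diff\'erentielles ordinaires: non explosion et mesures quasi-invariantes. J. Funct. Anal. 54, 1983.
\bibitem{Dal} A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. J. R. Stat. Soc. B 79, 2017.
\bibitem{DGIYZ} T. Dang, M. G\"urb\"uzbalaban, M. R. Islam, N. Yao and L. Zhu. High-order Langevin Monte Carlo algorithms. arXiv:2508.17545.
\bibitem{DW} A. Dhar and K. Wagh. Equilibration problem for the generalized Langevin equation. EPL 79, 2007.
\bibitem{GDVM} J. Gorham, A. B. Duncan, S. J. Vollmer and L. Mackey. Measuring sample quality with diffusions. Ann. Appl. Probab. 29, 2019.
\bibitem{GM} J. Gorham and L. Mackey. Measuring sample quality with Stein's method. NeurIPS, 2015.
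\bibitem{HM} M. Hairer and J. C. Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. Ann. of Math. 164, 2006.
\bibitem{Jaf} S. Jaffard. Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. Ann. Inst. H. Poincar\'e C 7, 1990.
\bibitem{JP} V. Jak\v si\'c and C.-A. Pillet. Ergodic properties of classical dissipative systems I. Acta Math. 181, 1998.
\bibitem{LZ} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Ast\'erisque 157--158, 1988.
\bibitem{MZLL} J. Mahajan, K. Zhang, F. Liang and J. Liu. Fast and efficient parallel sampling using higher order Langevin dynamics. arXiv:2510.18242.
\bibitem{Mon} P. Monmarch\'e. Almost sure contraction for diffusions on $\R^d$. Application to generalized Langevin diffusions. Stochastic Process. Appl. 161, 2023.
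\bibitem{Mou} W. Mou, Y.-A. Ma, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. High-order Langevin diffusion yields an accelerated MCMC algorithm. J. Mach. Learn. Res. 22, 2021.
\bibitem{OP} M. Ottobre and G. A. Pavliotis. Asymptotic analysis for the generalized Langevin equation. Nonlinearity 24, 2011.
\bibitem{Pey} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM Control Optim. Calc. Var. 24, 2018.
\bibitem{RLL} Z. Rieder, J. L. Lebowitz and E. Lieb. Properties of a harmonic crystal in a stationary nonequilibrium state. J. Math. Phys. 8, 1967.
\bibitem{Rub} R. J. Rubin. Momentum autocorrelation functions and energy transport in harmonic crystals containing isotopic defects. Phys. Rev. 131, 1963.
\bibitem{VJ} S. Vaikuntanathan and C. Jarzynski. Escorted free energy simulations: improving convergence by reducing dissipation. Phys. Rev. Lett. 100, 2008.
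\bibitem{WWW} Y. Wang, Y. Wang and Y. Wu. Quantitative convergence and uniform error bounds for third-order Langevin samplers. arXiv:2612.10950.
\bibitem{WF} J. A. Wheeler and R. P. Feynman. Interaction with the absorber as the mechanism of radiation. Rev. Mod. Phys. 17, 1945.
\bibitem{Wu} L. Wu. A deviation inequality for non-reversible Markov processes. Ann. Inst. H. Poincar\'e B 36, 2000.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

\textbf{Step 1: the free infinite chain.} The operator $(A_\infty y)_n=y_{n+1}-y_{n-1}$, with $y_0=0$, is skew-adjoint on $\ell^2$. Let $\phi(t)=e^{tA_\infty}e_1$. Solving $(\xi-A_\infty)y=e_1$ gives, for $\mathrm{Re}\,\xi>0$,
\[
\int_0^\infty e^{-\xi t}\phi_n(t)\,dt=(-1)^{n-1}r(\xi)^n,\qquad r(\xi)=\tfrac12\big(\sqrt{\xi^2+4}-\xi\big).
\]
Thus $\phi_n(t)=(-1)^{n-1}n\,\mathrm J_n(2t)/t$, where $\mathrm J_n$ is the Bessel function. We have $|r|\le1$ and $\xi r=1-r^2$, so $|r(i\lambda)|^n\le\min\{1,2/|\lambda|\}$. Also $\phi_n(-t)=(-1)^{n-1}\phi_n(t)$. Hence, uniformly in $n$, the functions $\phi_n\mathbf 1_{\pm t>0}$ are bounded in $L^2$, and convolution with them has norm at most $1$ on $L^2$.

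Define $\psi(t)=\frac12\int_{|t|}^\infty\phi_1(s)\,ds$. Then $\psi(0)=r(0)/2=\frac12$. The asymptotic formula $\phi_1(t)=c\,t^{-3/2}\cos(2t-3\pi/4)+O(t^{-5/2})$ gives $|\phi_1|+|\psi|\le C\varpi$. Integration by parts gives
\begin{equation}\label{symbol}
\hat\psi(\lambda)=-\frac{\mathrm{Im}\,r(i\lambda)}\lambda=\begin{cases}\frac12,&|\lambda|\le2,\\[2pt]\frac12\big(1-\sqrt{1-4/\lambda^2}\big),&|\lambda|>2.\end{cases}
\end{equation}

\textbf{Step 2: decaying responses.} With the convention $\mathrm{sgn}(0)=-1$, set
\begin{align*}
w^0(t,s)&=\mathrm{sgn}(t-s)\,\psi(t-s),&y^0(t,s)&=-\tfrac12\phi(t-s),\\
w^1(t,s)&=-\psi(t-s),&y^1(t,s)&=\tfrac12\mathrm{sgn}(t-s)\,\phi(t-s).
\end{align*}
For $t\ne s$ we have $\partial_tw^i=y^i_1$ and $\partial_ty^i=A_\infty y^i$. At $t=s$, $w^0$ jumps by $1$ and $y^1$ jumps by $e_1$, while $w^1$ and $y^0$ are continuous. Away from the jump, the first $P-1$ coordinates of $y^i$ solve \eqref{control} with $h=(y^i_{P-1}+y^i_P)/\sqrt2$. Define
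\[
\beta^i_s=\Big(\big(-\tfrac12\phi_n(-s)\big)_{n<P},\ \tfrac1{\sqrt2}\big(y^i_{P-1}+y^i_P\big)(\cdot,s)\Big)\in\mathcal H .
\]
Variation of constants gives $w^i(t,s)=w^i(0,s)+R^i(t,s)+\langle a_t,\beta^i_s\rangle$.

The vectors $\beta^i_s$ satisfy (iv). For the second component this follows from Step 1. For the first component it follows from $\langle\phi(-s),\phi(-s')\rangle=\phi_1(s-s')$, which is bounded and integrable.

\textbf{Step 3: the initial position.} Note that $w^1(0,0)=-\frac12$ and $R^1(t,0)=\langle a_t,(e_1,0)\rangle$. Therefore (i) holds with
\[
g^i(t,s)=w^i(t,s)+2w^i(0,s)\,w^1(t,0),\qquad b^i_s=\beta^i_s+2w^i(0,s)\big(\beta^1_0+(e_1,0)\big).
\]
Properties (ii) and (iv) follow from $|\psi|+|\psi'|\le C\varpi$. Finally,
\[
-g^1(t,s)=\psi(t-s)-\psi(t)\psi(s)/\psi(0).
\]
This is the covariance of a stationary Gaussian process with covariance $\psi$, conditioned on its value at time $0$. So $S$ lies between $0$ and convolution with $\psi$, and \eqref{symbol} gives (iii). \qed

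\section{Proof of Lemma~\ref{lem:res}}\label{app:res}

Let $K=Jg$, so that $\|K(t,s)\|\le C\varpi(t-s)$. Steps 2 and 3 below prove a version of Jaffard's lemma \cite{Jaf} with constants independent of $d$ and $T$.

\textbf{Step 1: the $L^2$ bound.} Let $H_t=\nabla^2U(\theta_t)$ for \eqref{Fa}, and $H_t=\sigma\nabla^2U(\theta_t)+(1-\sigma)\nabla^2U(\theta_{\ut})$ for \eqref{Fb}. Up to an operator of norm $C\delta_0$, $K$ is block lower triangular with diagonal blocks $0$ and $HS$. Since $H\le L$ and $0\le S\le\frac12$,
\[
I-S^{1/2}HS^{1/2}\ge1-L/2>0 .
\]
Hence $(I-HS)^{-1}=I+HS^{1/2}(I-S^{1/2}HS^{1/2})^{-1}S^{1/2}$ has norm at most $C$. For small $\delta_0$, it follows that $(I-K)^{-1}$ has norm at most $C$ on $L^2$.

\textbf{Step 2: the uniform bound.} Fix $t_0$ and a length $l\ge1$, and let $m(t)=1+|t-t_0|/l$. The kernel of $m^{-3/4}Km^{3/4}-K$ is at most
\[
C\varpi(t-s)\,(|t-s|/l)^{3/4}\,m(t)^{-3/4}
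\]
in norm. The square of this expression has integral at most $Cl^{-1/2}$. Fix $l$ large. By Step 1 and a Neumann series, $m^{-3/4}(I-K)^{-1}m^{3/4}$ has norm at most $C$ on $L^2$. So if $f$ is bounded and $w=f+Kw$, then $\|m^{-3/4}w\|_2\le C\sup|f|$, and
\[
|w(t_0)|\le|f(t_0)|+C\|\varpi(t_0-\cdot)m^{3/4}\|_2\,\|m^{-3/4}w\|_2\le C\sup|f| .
\]
Since $t_0$ is arbitrary, $(I-K)^{-1}$ has norm at most $C$ for the supremum norm.

\textbf{Step 3: decay.} For the supremum norm, $m^{3/2}Km^{-3/2}-K$ has norm at most
\[
C\sup_t\int\varpi(t-s)\,\big|m(t)^{3/2}m(s)^{-3/2}-1\big|\,ds .
\]
If $|t-s|\le l$, the last factor is at most $C|t-s|/l$. Otherwise it is at most $C+C(|t-s|/l)^{3/2}m(s)^{-3/2}$. Each region contributes at most $Cl^{-1/2}$. Choose $l$ large again. By Step 2, $m^{3/2}(I-K)^{-1}m^{-3/2}$ has norm at most $C$. Applying this with $t_0=s$ to $\Gamma(\cdot,s):=(I-K)^{-1}K(\cdot,s)$ gives $\|\Gamma(t,s)\|\le C\varpi(t-s)$. The bound on $G$ follows from $\varpi*\varpi\le C\varpi$, and $JG=K+K\Gamma=\Gamma$. \qed

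\section{The Infinite Chain and Moment Bounds}\label{app:aux}

\textbf{The case $P=\infty$.} In the norm $(|\theta|^2+\sum_n2^{-n}|v_n|^2)^{1/2}$, the drifts of \eqref{dyn} are Lipschitz, uniformly in $P\le\infty$. So the infinite system defines a flow. Its first $P$ coordinates solve the $P$-th order equation with $\sqrt2B_t$ replaced by $\int_0^t(v_{P-1}+v_P)\,ds$. Both terms enter with weight $2^{-(P-1)/2}$, and so tend to zero in this norm, uniformly on bounded time intervals. By Gr\"onwall's lemma, the solutions with common initial data converge pathwise and locally uniformly as $P\to\infty$. In particular, the infinite flow preserves $\mu$.

\textbf{Proof of \eqref{mom}.} Let $\mathcal K_k=\KL(\Law(\hat x(k\eta))|\mu)$. By \eqref{subg} and the entropy inequality, at time $k\eta$ we have
\begin{equation}\label{mom2}
\E|\nabla U(\hat\theta)|^2+\E\Big|\sum_n\xi_n\hat v_n\Big|^2\le C(d+\mathcal K_k)
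\end{equation}
for every unit vector $\xi\in\R^{P-1}$.

Let $\mathbf A$ be the force-free drift matrix of $(\theta,v)$, so that $\|\mathbf A\|\le C$. One step of the algorithm consists of the map
\[
x\mapsto x'=x-p\otimes\nabla U(\theta),\qquad p=\int_0^\eta e^{-s\mathbf A}e_1\,ds=\eta e_1+O(\eta^2),
\]
followed by the force-free dynamics for time $\eta$. Here $e_1$ is the direction of $v_1$. The map is a diffeomorphism with Jacobian at least $e^{-C\eta^2d}$. The force-free dynamics preserves the product of Lebesgue measure in $\theta$ and the standard Gaussian measure in $v$. The data processing inequality therefore gives
\[
\mathcal K_{k+1}-\mathcal K_k\le C\eta^2d+\E\big[U(\theta+\Delta)-U(\theta)+\tfrac12|v'|^2-\tfrac12|v|^2\big],
\]
where $(\theta,v)=\hat x(k\eta)$ and $\Delta$ is the increment of the position over the step. We have $U(\theta+\Delta)-U(\theta)\le\nabla U(\theta)\cdot\Delta+|\Delta|^2$. By \eqref{mom2}, the potential and kinetic terms are at most $\eta\,\E[v_1\cdot\nabla U]$ and $-\eta\,\E[v_1\cdot\nabla U]$ respectively, up to $C\eta^2(d+\mathcal K_k)$. Hence $\mathcal K_{k+1}\le\mathcal K_k+C\eta^2(d+\mathcal K_k)$. Since $\eta T\le C$, we get $\mathcal K_k\le CD$ whenever $k\eta\le T$. Now \eqref{mom2} and the linear evolution within a step give \eqref{mom}. \qed

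\end{document}
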